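# Beyond the Axes: On the Extrapolation of Infinite Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinite network of step units with α-stable output weights, α < 2, is shown to be determined on all of ℝ^d by its values on the d coordinate axes. For any finite family of lines, we characterize the inputs at which the network is determined. The Gaussian limit is determined nowhere off the lines, and linear predictors fail for every α. For 1 ≤ α < 2, we also find the optimal error of extrapolation from n samples per axis. It has order $n^{-(2-\alpha)/(2\alpha(1+\alpha))}$ for exact data and $n^{-(2-\alpha)/(2(1+\alpha)(2+\alpha))}$ for noisy data, in every dimension d ≥ 2.

## 1 Introduction

Let

$$f_M(x)=M^{-1/\alpha}\sum_{j=1}^M v_j\,h(x;w_j),\qquad h(x;w)=\operatorname{sgn}(a+u\cdot x),\qquad x\in\mathbb R^d, \tag{1}$$

be a network with independent standard Gaussian input weights $w_j=(a_j,u_j)$ and independent symmetric α-stable output weights $v_j$. Der and Lee [2], completing an analysis of Neal [1], showed that $f_M$ converges in distribution to a stable process $f$, with

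$$E\exp\Big(i\sum_k t_kf(x_k)\Big)=\exp\Big(-c\,E\Big|\sum_k t_kh(x_k;w)\Big|^\alpha\Big). \tag{2}$$

For a scalar input they identified the limit locally as a Lévy motion, Brownian when α = 2.

With several inputs, every line carries such a motion, and all these motions come from the same hidden units. How strongly do they constrain one another? If an experimenter varies one input at a time, can anything be predicted about varying them together? How many measurements would this take? Such experiments are normally blind to interactions between inputs. Under a non-Gaussian stable prior, they turn out to reveal all of them.

Neal [1] already observed that stable priors let individual units survive in the limit. Later work treats deep limits [4], path regularity [5] and posterior computation [6]. The extrapolators of [7] for stable fields are linear. The "determinism" of such fields in [8] concerns laws rather than paths: low-dimensional marginals determine the other marginals. The closest identification result we know is that of Xia and Xu [9], who determine a rectified linear network of width $M$ from $Md$ suitably placed lines. Pairing observations by their sizes is an old device, studied statistically in [10, 11]. Here there are infinitely many items to pair, and the small ones act as noise on the large ones.

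Section 2 finds exactly which values of the network are determined by a given family of lines. The least number of lines that determines everything is $d$ for step units and $\lceil d/2\rceil+1$ for rectified linear units. Section 3 turns to finitely many samples on the axes, and gives an explicit predictor with a matching lower bound. For Cauchy weights the optimal error is $n^{-1/4}$ without noise and $n^{-1/12}$ with noise.

## 2 Neural Networks on Lines

Throughout, $d\ge2$ and $\hat x=(1,x)$, so that $h(x;w)=\operatorname{sgn}(w\cdot\hat x)$. We consider networks

$$f(x)=\sum_{j\ge1}v_jh(x;w_j),\qquad v_1>v_2>\dots>0,\qquad \sum_j v_j^2<\infty, \tag{3}$$

where the sequence $(v_j)$ is independent of the i.i.d. Gaussian vectors $w_j$. Output signs are absorbed by the symmetry $w\mapsto-w$.

If the $v_j$ form a Poisson process of intensity $\alpha v^{-1-\alpha}dv$, with $0<\alpha<2$, then (3) is the LePage series of (2), up to a constant factor [3]. We call this the *stable network*. The choice $v_j=2^{-j}$ gives the network with uniform marginals in [2].

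A set of inputs *determines* $f(x)$ if $f(x)$ is almost surely a measurable function of the values of $f$ on that set.

### 2.1 Determination from finitely many lines

To a line $L_i=\{p_i+te_i\}$ associate the plane $W_i=\operatorname{span}(\hat p_i,\bar e_i)\subset\mathbb R^{d+1}$, where $\bar e_i=(0,e_i)$. A unit $w$ crosses the line at the point $z_i(w)$ with parameter $t_i(w)=-(w\cdot\hat p_i)/(w\cdot\bar e_i)$. Its restriction to the line is $\varepsilon_i\operatorname{sgn}(t-t_i)$, where $\varepsilon_i=\operatorname{sgn}(w\cdot\bar e_i)$.

For a finite family $P$ of lines, let $\dim P$ be the dimension of its affine hull, and put

$$\rho(P)=\min_{\Pi}\sum_{Q\in\Pi}\dim Q,$$

the minimum being over partitions of $P$. Call $P$ *saturated* if $\rho(P)=\dim P$. The following theorem identifies $\rho(P)$ as the generic rank of the vectors $\hat z_i(w)$, $i\in P$.

**Theorem 1.** Lovász [12]; see also [13]. *Let $W_1,\dots,W_m$ be nonzero subspaces of a finite-dimensional real vector space. For every linear functional $w$ outside a proper algebraic set,*

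$$\dim\sum_i(W_i\cap\ker w)=\min_\Pi\sum_{Q\in\Pi}\Big(\dim\sum_{i\in Q}W_i-1\Big),$$

*where $\Pi$ ranges over the partitions of $\{1,\dots,m\}$.*

We first record that individual units remain visible on a line.

**Lemma 1.** *Let $\sum c_j^2<\infty$, let the $t_j$ be distinct, and let the $\varepsilon_j$ be independent fair signs, independent of these sequences. Then $\sum_j\varepsilon_jc_j\operatorname{sgn}(t-t_j)$ converges uniformly in probability. The sum has a version whose only jumps are $2\varepsilon_jc_j$ at $t_j$.*

*Proof.* Condition on the sequences and order any finite set $F$ of terms by $t_j$. Doob's inequality bounds the expected squared supremum of their sum by $C\sum_{j\in F}c_j^2$. This gives the convergence. A subsequence then converges uniformly almost surely, and uniform limits preserve jumps. ∎

**Proposition 1.** *A finite family $\mathcal L$ of lines determines the value $f(x)$ of the network (3) if and only if $x$ lies in the affine hull of a saturated subfamily of $\mathcal L$.*

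*Proof.* By Lemma 1, the $j$-th largest jump on every line belongs to the $j$-th unit. The data therefore give $v_j$, $z_i(w_j)$ and $\varepsilon_i(w_j)$ for all $i,j$.

Suppose $P$ is saturated, and put $W_P=\sum_{i\in P}W_i$. By Theorem 1, the vectors $\hat z_i(w_j)$, $i\in P$, almost surely span $W_P\cap w_j^\perp$. They determine the restriction of $w_j$ to $W_P$ up to a scalar, whose sign is fixed by any $\varepsilon_i(w_j)$. Every term of (3) is thus known on the affine hull of $P$.

Conversely, suppose $x$ lies in no such hull. Single lines are saturated, so $x$ is on none of the lines. Write $\rho=\rho(\mathcal L)$ and $Z(w)=\operatorname{span}_i\hat z_i(w)$.

Apply Theorem 1 in the quotient space $\mathbb R^{d+1}/\mathbb R\hat x$. A part $Q$ contributes $\dim Q$ if its hull misses $x$. Otherwise it contributes $\dim Q-1$, and $Q$ is not saturated. In both cases it contributes at least $\rho(Q)$. Since $\sum_Q\rho(Q)\ge\rho$, a generic $w_0\in\hat x^\perp$ satisfies

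$$\dim\big(Z(w_0)+\mathbb R\hat x\big)\ge\rho+1.$$

We may assume $w_0\cdot\bar e_i\ne0$ for all $i$. The inequality then persists near $w_0$. Also $\dim Z(w)\le\rho$ there, by Theorem 1 and lower semicontinuity of rank. Hence $\dim Z(w)=\rho$ and $\hat x\notin Z(w)$ near $w_0$.

The gradient of $t_i(w)$ is a nonzero multiple of $\hat z_i(w)$. We can therefore choose local coordinates at $w_0$ that begin with $\rho$ of the $t_i$, followed by $w\cdot\hat x$. On a small coordinate box, all the $t_i$ depend only on the first $\rho$ coordinates, and the $\varepsilon_i$ are constant. But $h(x;w)$ is the sign of the next coordinate. So $h(x;w)$ is not almost surely a function of the unit's restriction to the lines.

It follows that $f(x)$ is not determined even by all the $v_j$, all the $w_j$ with $j\ge2$, and the restriction of the first unit. ∎

**Corollary 1.** *The family $\mathcal L$ determines $f(x)$ for every $x$ if and only if $\rho(\mathcal L)=d$. This requires at least $d$ lines, and the $d$ coordinate axes suffice.*

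Indeed, finitely many proper flats cannot cover $\mathbb R^d$, the function $\rho$ is monotone and at most the number of lines, and any $k$ axes have a hull of dimension $k$.

*Remark:* In $\mathbb R^3$, two skew lines determine nothing beyond themselves, two intersecting lines determine their plane, and three mutually skew lines determine all of space.

#### 2.1.1 Example: Rectified linear units

A kink carries more information than a jump, and about half as many lines are needed. With $(v_j,w_j)$ as in (3) and independent fair signs $\sigma_j$, let

$$g(x)=\sum_j\sigma_j(y_j\cdot\hat x)_+=\tfrac12\sum_j\sigma_j|y_j\cdot\hat x|+\tfrac12\Big(\sum_j\sigma_jy_j\Big)\cdot\hat x,\qquad y_j=v_jw_j. \tag{4}$$

Given the $y_j$, these series converge in mean square, in any order.

**Proposition 2.** *The least number of lines that determines $g(x)$ for every $x$ is $\lceil d/2\rceil+1$.*

*Proof.* Take $m=\lceil d/2\rceil+1$ lines in general position. The planes $W_i$ span $\mathbb R^{d+1}$, any $m-1$ of them form a direct sum, and $2m>d+1$. There are consequently $\zeta_i\in W_i$ with $\sum_i\zeta_i=0$, any $m-1$ of which are linearly independent.

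Lemma 1, applied to the derivative of $g$ along $L_i$, shows that the kinks reveal $\sigma_j$ and $\pm y_j|_{W_i}$, though not the labels $j$. Select one kink $j(i)$ and one sign on each line, and test whether

$$\sum_i\pm\,y_{j(i)}\cdot\zeta_i=0.$$

The test succeeds when all labels agree and all signs agree. In every other case the vector multiplying $y_{j(1)}$ is nonzero, so the test almost surely fails. There are only countably many selections, so we recover all pairs $(\sigma_j,\pm y_j)$. This gives the sum of absolute values in (4). The remaining affine term is then known on the lines, which affinely span $\mathbb R^d$.

Now let $m\le\lceil d/2\rceil$. Condition on everything but $w_1,w_2$, with $\sigma_1=\sigma_2$. The pair $(y_1,y_2)$ has a positive density. If $g(x)$ were determined, any invertible affine map of this pair that preserves the data would preserve $g(x)$.

If the $W_i$ do not span, translating $y_1$ by a nonzero vector orthogonal to all of them contradicts this at a generic $x$. If they span, then $2m=d+1$ and their sum is direct. Exchanging $y_1|_{W_1}$ with $y_2|_{W_1}$ then preserves the data. At a generic $x$ it replaces $(p+q)_++(p'+q')_+$ by $(p'+q)_++(p+q')_+$, where $p,q,p',q'$ range freely. These functions differ. ∎

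### 2.2 Linear predictors and the Gaussian limit

We return to step units for the rest of the paper.

**Proposition 3.** *Let $f$ have law (2), with $0<\alpha\le2$, and let $x$ lie on none of the lines $L_1,\dots,L_m$. The scale of the stable variable $f(x)-\sum_kc_kf(x_k)$ is bounded away from zero, uniformly over all coefficients and all finite sets of points $x_k$ on the lines. In particular, for $\alpha=2$ the lines do not determine $f(x)$.*

*Proof.* Put $G(w)=h(x;w)-\sum_kc_kh(x_k;w)$. Choose $b_i\perp W_i$ with $b_i\cdot\hat x=1$. Translation of $w$ by $b_i$ leaves the unit unchanged on $L_i$. Thus, whenever $-1<w\cdot\hat x<0$,

$$\sum_{Q\subset\{1,\dots,m\}}(-1)^{|Q|}G\Big(w+\sum_{i\in Q}b_i\Big)=\sum_Q(-1)^{|Q|}\operatorname{sgn}(w\cdot\hat x+|Q|)=-2.$$

One of the terms on the left has modulus at least $2^{1-m}$. Integrate over a fixed ball in this slab. The Gaussian density is bounded below on bounded sets, so $E|G|^\alpha\ge c>0$. For $\alpha=2$, the conditional mean is a limit of linear predictors, which gives the last claim. ∎

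## 3 Learning from the Axes

Let $f$ be the stable network. Parameterize the $i$-th axis by $\mathbf x_i(s)=-\cot(\pi s)e_i$, $0<s<1$. A unit crosses this axis at the parameter $\tau_i$ with $\tan\pi\tau_i=u_i/a$. Each $\tau_i$ is uniform, so the increments of $f(\mathbf x_i(s))$ are exactly those of a stable Lévy motion. Moreover,

$$h(x;w)=\operatorname{sgn}(a)\,H(x;\tau)=\varepsilon_1\,\chi(x;\tau),$$

where

$$H(x;\tau)=\operatorname{sgn}\Big(1+\sum_ix_i\tan\pi\tau_i\Big),\qquad \chi(x;\tau)=\operatorname{sgn}(\tan\pi\tau_1)\,H(x;\tau).$$

We set $\chi=0$ where it is undefined. The observations are

$$y_{ik}=f(\mathbf x_i(k/n))+\xi_{ik},\qquad 1\le i\le d,\quad 1\le k<n. \tag{5}$$

The data are *exact* if $\xi=0$. They are *noisy* if the $\xi_{ik}$ are independent of $f$ and are i.i.d. copies of $Sg$, where $g$ is standard Gaussian, $S>0$ is independent of $g$, and $ES^{-2}<\infty$. This covers Gaussian noise, Student noise, and the symmetric stable noise proposed in [2].

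Put $N=n$ for exact data and $N=\lceil n^{\alpha/(2+\alpha)}\rceil$ for noisy data. Divide each axis into the *blocks* $((b-1)/N,b/N]$, and define

$$\eta=N^{-1/\alpha},\qquad v_*=\eta^{1/(1+\alpha)},\qquad r_n=v_*^{1-\alpha/2}. \tag{6}$$

Thus $r_n$ has the order stated in the abstract. For noisy data, a block contains order $\eta^{-2}$ observations.

These scales have a simple meaning. Jumps can be measured to precision $\eta$. Weights near $v$ are spaced about $v^{1+\alpha}$ apart, so they can be told apart down to $v_*$. The units below $v_*$ contribute about $r_n$ in total.

In what follows $n$ is large, and the constants $c,C$ may depend on $\alpha,d,x$ and the noise law.

### 3.1 A matching predictor

Fix $\lambda\ge1$ and put $v_0=\lambda v_*$.

1. On each axis, for $b<N$, let $\bar y_b$ be the median of the observations in block $b$, plus an independent $N(0,\eta^2)$ variable. For an even sample, use the midpoint of the two middle values.
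2. Flag $b$ if $|\bar y_{b+1}-\bar y_b|>30v_0$. At the first index $b$ of each run of flags, provided $2\le b\le N-3$, record a jump with position $b/N$ and height $J=(\bar y_{b+2}-\bar y_{b-1})/2$.
3. For each jump on the first axis, choose on every other axis the jump with the nearest $|J|$. Let $\hat\tau$ be the vector of their positions.

The predictor is the finite network $\hat f(x)=\sum J\,\chi(x;\hat\tau)$, summed over the jumps on the first axis. It is zero if some axis has no recorded jump. Constructing it takes $O(dn\log n)$ operations.

**Proposition 4.** *Let $1\le\alpha<2$ and $x\in\mathbb R^d$. For every $\beta>0$ there are $\lambda$ and $C_\beta$ such that, for all large $n$,*

$$P\big(|\hat f(x)-f(x)|>C_\beta r_n\big)\le\beta.$$

*Proof.* Call a unit *big* if $v>v_0$, and call the others the *background*. The background contributes variance $Cv_0^{2-\alpha}$ to $f(x)$, so it suffices to predict the sum of the big units. Their number is Poisson with mean

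$$K=v_0^{-\alpha}\le\lambda^{-\alpha}\sqrt N.$$

*Step 1: only big units are recorded.* If a big unit crosses an axis in block $b$, its *window* there consists of blocks $b-2,\dots,b+2$. Let $\mathcal A$ be the event that there are at most $2K$ big units and that, on each axis, their windows are disjoint and lie in blocks $1,\dots,N-1$. Counting pairs gives $P(\mathcal A^c)\le C\lambda^{-2\alpha}+o(1)$.

The increment $X$ of the background over a block satisfies, for $\theta>0$,

$$\log Ee^{\theta X/(2v_0)}=\frac1N\int_0^{v_0}\big(\cosh(\theta v/v_0)-1\big)\alpha v^{-1-\alpha}dv\le Ce^\theta K/N.$$

Take $e^\theta=\sqrt N$. By the maximal inequality, the background oscillates by more than $12v_0$ on a given block with probability $O(N^{-3/2})$. By Hoeffding's inequality, the median of the noise in a block exceeds $t\le1$ in modulus with probability at most $2e^{-ct^2/\eta^2}$.

Let $\mathcal B$ be the event that, in every block, the background oscillates by at most $12v_0$, and the noise median and added Gaussian each have modulus at most $v_0$. Then $P(\mathcal B)\to1$.

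On $\mathcal A\cap\mathcal B$, if block $b$ has no big crossing, then $\bar y_b$ is within $14v_0$ of the value of $f$ at either end of that block. Consequently:

- flags occur only at $b-1$ or $b$, for blocks $b$ containing a big crossing;
- every unit with $v_j>50v_0$ is recorded on every axis;
- recorded positions are correct to within $1/N$;
- a recorded height is $J_{ij}=\varepsilon_i(w_j)v_j+e_{ij}$, with $|e_{ij}|\le26v_0$.

The error $e_{ij}$ takes one of two values, according to where the run starts. Neither value depends on the weights of the big units.

Define the *local data* of a big unit to be the five values $\bar y_b$ in each of its windows, minus the value of $f$ at the left end of that window. On $\mathcal A$, run the predictor using only the flags at $b-1,b$ for big crossings. Let $D_j$ be the term produced by unit $j$ on the first axis (zero if it is not recorded), minus $v_jh(x;w_j)$. Then $T=\sum_jD_j$ is a function of the big units and their local data. On $\mathcal A\cap\mathcal B$, it is the error we must bound.

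*Step 2: the errors have nearly independent signs.* Call a background unit a *link* if it crosses windows of two different big units. Given the big units, let $p$ be the Gaussian measure of the set of such $w$. Since each $\tau_i$ is uniform, counting pairs gives $Ep\le CK^2/N^2$. By Poisson scaling, $\sum_{\rm links}v^2$ is conditionally stochastically dominated by $p^{2/\alpha}A$, where $A$ is positive $\alpha/2$-stable. In particular $EA^{\alpha/4}<\infty$.

We compare the local data on $\mathcal A$ before and after deleting the links. Given all units and observation noise, both vectors are Gaussian with covariance $\eta^2I$. Let $\Delta$ be the difference of their means. Medians are 1-Lipschitz in the supremum norm. Doob's inequality over the signs of the links therefore bounds the conditional mean of $|\Delta|^2$ by $C\sum_{\rm links}v^2$. Deletion changes the joint law of the big units and local data, in total variation, by at most

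$$E\min(1,|\Delta|/\eta)\le E(|\Delta|/\eta)^{\alpha/2}\le C\sqrt N\,E\sqrt p\le C\lambda^{-\alpha}.$$

It remains to bound $T$ with the links deleted. The estimates of Step 1 still hold, since deletion only reduces a symmetric Poisson intensity.

For a given big unit $j$, now reverse the signs of $w_j$, of the background units crossing its windows, and of all noise in those windows. This preserves the law, negates the local data of $j$, and leaves the other local data unchanged. Recorded positions and the matching are also unchanged. So the operation negates $D_j$ and fixes every other $D_k$.

Given their moduli, the $D_j$ therefore have independent fair signs. By Chebyshev's inequality it suffices to show that, on $\mathcal A\cap\mathcal B$,

$$\sum_jD_j^2=O_P(v_0^{2-\alpha}). \tag{7}$$

*Step 3: the sum of squares.* Units with $v_j\le300v_0$ have $|D_j|\le Cv_0$. So do correctly matched units for which rounding the positions leaves $\chi$ unchanged. Together they contribute at most $CKv_0^2=Cv_0^{2-\alpha}$.

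Consider rounding next. Outside a set of probability $CN^{-1/3}$, every $\tau_i$ is at least $N^{-1/3}$ from $\{0,\frac12,1\}$. Rounding then preserves the sign of $\tan\pi\tau_1$ and moves $1+\sum_ix_i\tan\pi\tau_i$ by at most $CN^{-1/3}$. This last variable is Cauchy distributed, or equals 1 if $x=0$.

The set of $w$ for which rounding can change $\chi$ thus has measure $O(N^{-1/3})$. By Poisson scaling, the squared weights of these units sum to $O_P(\eta^{2/3})$. This is negligible, because $v_0^{2-\alpha}\ge\eta^{1/2}$.

Finally, consider mismatches. Let $E_j$ be the largest $|e_{ij}|$, over all axes and both possible values. Lévy's inequality and the noise bound give

$$P(E_j>t\mid\text{big units})\le C(\eta/t)^\alpha,\qquad t\le1.$$

Hence $\min(E_j,1)^{3/4}$ has conditional mean at most $C\eta^{3/4}$.

Label the big units in random order and condition on everything except their weights. These weights are then independent, with density $\alpha K^{-1}v^{-1-\alpha}$ on $(v_0,\infty)$, while the events $\mathcal A,\mathcal B$ are fixed.

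If a unit with $v_j>300v_0$ is matched to $k\ne j$ on axis $i$, then $\big||J_{ik}|-v_j\big|\le3E_j$. This confines $v_k$ to a subset of $[v_j/2,\infty)$ of length at most $CE_j$. Given $v_j$, the probability of a mismatch is therefore at most

$$\min(1,CE_jv_j^{-1-\alpha})\le(CE_jv_j^{-1-\alpha})^{3/4}.$$

The expected contribution of mismatches to (7) is at most

$$C\eta^{3/4}\int_{v_0}^\infty v^{2-\frac34(1+\alpha)}\,v^{-1-\alpha}dv\le Cv_0^{2-\alpha}\big(\eta/v_0^{1+\alpha}\big)^{3/4}\le Cv_0^{2-\alpha}.$$

This proves (7). Choose first $\lambda$, and then $C_\beta$, sufficiently large. ∎

### 3.2 Optimality

Two units of nearly equal weight can exchange their crossings of the first axis. This changes the data slightly, but may change $f(x)$ substantially. We must show that the small units conceal the exchange, even though they too are observed on every axis.

Describe a unit by $(V,\tau)$, where $V=v\operatorname{sgn}a$. These pairs form a Poisson process. Its intensity is $\frac\alpha2|V|^{-1-\alpha}$ times the density of $\tau$, which is positive and continuous wherever no $\tau_i$ equals $\frac12$. A unit adds to the data the vector

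$$V\Psi(\tau)=V\big(\psi(\tau_1),\dots,\psi(\tau_d)\big),\qquad \psi(t)_k=\operatorname{sgn}(\tfrac12-t)\operatorname{sgn}(k/n-t).$$

Split $f=f'+f''$ into independent networks, each with half the intensity. Give $f''$ its conditionally Gaussian representation [3],

$$f''(x)=\sum_jR_jg_jH(x;\tau_j),$$

where the $g_j$ are independent standard Gaussians and the $R_j$ are Poisson with intensity $cR^{-1-\alpha}dR$.

Let $Z$ be the contribution of $f''$ and the noise to the data. Given the $(R_j,\tau_j)$ and the noise scales, it has the form $Z=\sum_kg_kz_k$, with independent standard Gaussians $g_k$. Put

$$\|\Delta\|_Z^2=\inf\Big\{\sum_k\theta_k^2:\ \Delta=\sum_k\theta_kz_k\Big\}.$$

The vectors $Z\pm\Delta$ arise by shifting the $g_k$ by $\pm\theta_k$. Every test between them therefore has average error at least $\Phi(-\|\Delta\|_Z)$, where $\Phi$ is the standard normal distribution function.

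**Lemma 2.** *Let $B=B_1\times\dots\times B_d$ be a closed box of positive volume in $((0,1)\setminus\{\frac12\})^d$. Uniformly over $t,t'\in B_1$ and $|\delta|\le\eta$, the vector $\Delta=\delta\,(\psi(t)-\psi(t'),0,\dots,0)$ satisfies $E\|\Delta\|_Z^2\le C$.*

*Proof.* We correct a residual repeatedly with fresh units, as in the golfing scheme of Gross [14].

Enlarge each $B_i$ to the union of the $n_i\asymp N$ blocks meeting it. Let $\mathcal E$ be the Euclidean space of tuples $q=(q_1,\dots,q_d)$, where $q_i$ is a function on these blocks and all the $q_i$ have the same sum $m(q)$. Let $\iota(\tau)\in\mathcal E$ be the indicator of the $d$ blocks containing the coordinates of $\tau$. Define

$$\varphi_q(\tau)=\sum_in_i\,q_i(\text{block of }\tau_i)-(d-1)\,m(q).$$

For $\tau$ uniform on $B$, independence of its coordinates gives

$$E[\varphi_q(\tau)\iota(\tau)]=q,\qquad E\varphi_q^2\le CN|q|^2. \tag{8}$$

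For $k\ge0$, take the units with $2^{-(k+1)/\alpha}\eta<R_j\le2^{-k/\alpha}\eta$. Thin them so that their locations form a uniform Poisson process on $B$, with mean size $M_k=c2^kN$. Call this level $k$.

Start with $q^0$ equal to $\delta$ at the block of $t$ minus $\delta$ at the block of $t'$, on the first axis, and zero on the others. For the units of level $k$, put

$$\gamma_j=\varphi_{q^k}(\tau_j)/M_k,\qquad q^{k+1}=q^k-\sum_{j\text{ in level }k}\gamma_j\,\iota(\tau_j).$$

By (8) and the Poisson variance formula, both $|q^{k+1}|^2$ and $\sum_{\text{level }k}\gamma_j^2$ have conditional mean at most $C2^{-k}|q^k|^2$. Thus

$$E|q^k|^2\le 2C^k2^{-k(k-1)/2}\eta^2.$$

It follows that $\sum_j\gamma_j\iota(\tau_j)=q^0$ almost surely, and

$$E\sum_j\gamma_j^2/R_j^2\le C\eta^{-2}\sum_k2^{2k/\alpha}E|q^k|^2\le C.$$

For exact data, $\psi$ is constant in the interior of each block. Hence $\Delta=\sum_j\gamma_j\Psi(\tau_j)$, and we are done. (At a block endpoint, $\psi$ is the average of its neighbouring values, so that case follows by linearity.)

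For noisy data, the remainder $\Delta-\sum_j\gamma_j\Psi(\tau_j)$ arises only from moving crossings within their blocks. Its squared length is at most

$$C\eta^{-2}\big(\eta^2+|\Lambda|^2\big),\qquad \Lambda=\sum_j|\gamma_j|\,\iota(\tau_j).$$

Given $q^k$, the contribution of level $k$ to $\Lambda$ has variance at most $C2^{-k}|q^k|^2$. By Cauchy–Schwarz in each block, its mean has squared length at most $CN^{-1}E\varphi_{q^k}^2\le C|q^k|^2$. Minkowski's inequality gives $E|\Lambda|^2\le C\eta^2$.

The remainder therefore has bounded mean square. Representing it with the noise coordinates has expected cost at most $C\,ES^{-2}$. ∎

**Proposition 5.** *Let $0<\alpha<2$, and let $x$ lie off the axes. There is $c>0$ such that, for all large $n$, every predictor based on (5), randomized or not, satisfies*

$$P\big(|\hat f(x)-f(x)|\ge c\,r_n\big)\ge c.$$

*Proof.* Assume $x_1x_2\ne0$. Choose a box $B$ as in Lemma 2, centred at a zero of $1+\sum_ix_i\tan\pi\tau_i$. Move each of the terms $i=1,2$ by either $\kappa$ or $-3\kappa$, with $\kappa>0$ small. The four resulting values are $2\kappa,-2\kappa,-2\kappa,-6\kappa$. We obtain disjoint intervals $I,I'\subset B_1$ and disjoint boxes $Q,Q'\subset B_2\times\dots\times B_d$, such that $H(x;\cdot)$ equals $1$ on $I\times Q$ and $-1$ on the other three products.

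*Pairs of units.* Place $K=\lfloor v_*/\eta\rfloor\asymp v_*^{-\alpha}$ disjoint bins of width $\eta$ in $[v_*,2v_*]$, with centres $c_p$. The intensity of $f'$ is at least $c/\eta$ on

$$\{|V|\text{ in bin }p\}\times(I\cup I')\times(Q\cup Q').$$

Split off a Poisson process of constant intensity $c/\eta$ on each of these sets. Call bin $p$ *active* if this process consists of exactly two units, whose weights have the same sign, and which between them occupy each of $I,I',Q,Q'$. A bin is active with a fixed positive probability.

In an active bin, write the weights of the units in $Q$ and $Q'$ as $\sigma_pc_p+\delta_p$ and $\sigma_pc_p+\delta_p'$, where $\sigma_p=\pm1$. Let $t_p\in I$ and $t_p'\in I'$ be the two first coordinates. Put $\omega_p=1$ if $t_p$ belongs to the unit in $Q$, and $\omega_p=-1$ otherwise.

Because the intensity is constant, $\sigma_p$ and $\omega_p$ are fair signs, independent of each other and of all the remaining parameters. The pair's contribution to the data depends on $\omega_p$ only through the summand $\omega_p\Delta_p$, where

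$$\Delta_p=\tfrac12(\delta_p-\delta_p')\,\big(\psi(t_p)-\psi(t_p'),0,\dots,0\big).$$

Its contribution to $f(x)$ is $\sigma_pc_p(\omega_p-1)$, plus a term not involving $\sigma_p$.

*Additional information.* Let $\mathcal G$ record the $(R_j,\tau_j)$, the noise scales, and all the parameters of $f'$ except the signs $\sigma,\omega$ of the active bins. Reveal $\mathcal G$ and $\sigma$ to the predictor. The data then reduce to

$$y^\circ=\sum_p\omega_p\Delta_p+Z.$$

Up to a revealed term, $f(x)=\sum_p\sigma_pc_p\omega_p+U$, where $\sigma$ is independent of $(\omega,U,y^\circ)$ given $\mathcal G$.

Draw a conditionally independent copy $(\tilde\omega,\tilde U)$ of $(\omega,U)$ given $(\mathcal G,y^\circ)$, independently of $\sigma$. Let $\tilde f(x)$ be the corresponding value. Then $\tilde f(x)-\hat f(x)$ has the same law as $f(x)-\hat f(x)$, and

$$f(x)-\tilde f(x)=\sum_p\sigma_pc_p(\omega_p-\tilde\omega_p)+U-\tilde U. \tag{9}$$

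*The two copies differ.* Regard $\tilde\omega_p$ as a guess of $\omega_p$. Even with all the other signs known, any guess errs with probability at least $\Phi(-\|\Delta_p\|_Z)$. By Lemma 2, the number $D$ of bins with $\omega_p\ne\tilde\omega_p$ satisfies $ED\ge cK$. Since $D\le K$, we have $P(D\ge cK/2)\ge c/2$.

Given everything except $\sigma$, the variable (9) has second moment at least $4v_*^2D$. Its fourth moment is at most three times the square of its second. By the Paley–Zygmund inequality, its modulus is at least $v_*\sqrt D$ with conditional probability at least $3/16$.

Finally, $v_*\sqrt K\asymp r_n$. One of the two equally distributed prediction errors is at least half the modulus of (9), which proves the claim. ∎

*Remark:* Some restriction on $\alpha$ in Proposition 4 is necessary. Place the bins near $v=\eta^{1/(1+2\alpha)}$, and use the intensity $cv^{-1-\alpha}$. With probability bounded below, exactly one bin is active, and the same proof gives an error of at least $cv$. For $\alpha<\frac12$ this is of larger order than $r_n$.

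Propositions 4 and 5 identify $r_n$ as the optimal error for $1\le\alpha<2$, with no logarithmic gap and with an exponent independent of the dimension. We have not found the sharp rate for $\alpha<1$, or for more than $d$ lines, where the geometry of the crossings gives further clues to the matching. The exponent tends to zero as $\alpha\to2$, in agreement with Proposition 3. Below that endpoint, the weight of a hidden unit identifies it wherever it is observed. A stable prior can therefore carry information from one input direction to another, and recover interactions that no linear method can learn from the same data.

## References

[1] R. Neal, *Bayesian Learning for Neural Networks*. Springer, 1996.

[2] R. Der & D. Lee, *Beyond Gaussian Processes: On the Distributions of Infinite Networks*. NIPS 18, 2005.

[3] G. Samorodnitsky & M. Taqqu, *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.

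[4] S. Favaro, S. Fortini & S. Peluchetti, *Stable Behaviour of Infinitely Wide Deep Neural Networks*. arXiv:2003.00394.

[5] T. Soto, *Wide Stable Neural Networks: Sample Regularity, Functional Convergence and Bayesian Inverse Problems*. arXiv:2407.03909.

[6] J. Loría & A. Bhadra, *Posterior Inference on Shallow Infinitely Wide Bayesian Neural Networks under Weights with Unbounded Variance*. arXiv:2305.10664.

[7] W. Karcher, E. Shmileva & E. Spodarev, *Extrapolation of Stable Random Fields*. arXiv:1107.1654.

[8] Y. Sato & S. Takenaka, *On Determinism of Symmetric α-Stable Processes of Generalized Chentsov Type*. In Gaussian Random Fields, World Scientific, 1991.

[9] Y. Xia & Z. Xu, *Finite Samples for Shallow Neural Networks*. arXiv:2503.12744.

[10] M. DeGroot, P. Feder & P. Goel, *Matchmaking*. Annals of Mathematical Statistics 42, 1971.

[11] D. Kunisky & J. Niles-Weed, *Strong Recovery of Geometric Planted Matchings*. SODA, 2022.

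[12] L. Lovász, *Flats in Matroids and Geometric Graphs*. In Combinatorial Surveys, Academic Press, 1977.

[13] O. Raz & A. Wigderson, *Subspace Arrangements, Graph Rigidity and Derandomization through Submodular Optimization*. In Building Bridges II, Springer, 2019.

[14] D. Gross, *Recovering Low-Rank Matrices from Few Coefficients in Any Basis*. IEEE Transactions on Information Theory 57, 2011.
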